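\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\Prob{\mathbb P}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Nearly tight smoothed complexity of derivative-free bound-constrained optimization with a Lipschitz continuous gradient}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
We determine, up to logarithmic factors, how many function evaluations are needed to reach an $\epsilon$-stationary point of a bound-constrained problem in $n$ variables, when the objective has a $1$-Lipschitz gradient and a bounded initial gap and is randomly perturbed. Let $\Lambda=\log(n/\epsilon)$, and suppose that $n$ and $1/\epsilon$ are both at least a constant times $\Lambda^7$. The perturbation may follow any law that is independent of the objective, provided that its gradient at the origin and the Lipschitz constant of its gradient are at most a small constant times $\Lambda^{-2}$. We prove that every randomized method needs $\Omega(n\epsilon^{-2}\Lambda^{-11})$ exact function values, or $\Omega(\epsilon^{-2}\Lambda^{-6})$ calls to an oracle returning all derivatives. A finite-difference method uses $O(n\epsilon^{-2})$ values. Consequently, a Gaussian linear perturbation cannot lower the exponent $2$, even if an arbitrary polynomial in the dimension and in the inverse noise level is allowed as a factor. We also prove that, under any independent perturbation of size $1/n$, identifying the active set can take $\exp(\Omega(n^{1/7}))$ oracle calls. This happens although all stationary points share one active set and satisfy strict complementarity with an inverse polynomial margin.

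\bigskip
\noindent\textbf{MSC2000 subject classifications.} 90C56. 90C60. 90C26.

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min\ F(x)\qquad\text{subject to}\qquad l_i\le x_i\le u_i,\quad i=1,\dots,n,
\end{equation}
where the bounds may be infinite and $F$ is a possibly nonconvex function with a Lipschitz continuous gradient, known only through its values.

Brilli, Cristofari, Liuzzi and Lucidi~\cite{bcll} analyze a line search method for~\eqref{prob} and bound by $O(n^2\epsilon^{-2})$ the evaluations that it needs to bring a criticality measure below $\epsilon$. The same power of $\epsilon$ appears for direct search~\cite{grvz}, model-based~\cite{hr} and finite-difference~\cite{grap} methods. The authors of~\cite{bcll} also study the identification of the bounds that satisfy strict complementarity, and they leave the identification time, under convexity, to future work. Bounds on this time are known for derivative-based methods on convex problems~\cite{cris,nsh}.

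The two parts of~\cite{bcll} take different views of a problem. The complexity bound covers the worst instance. Identification rests on a condition that is \emph{generic}: for sufficiently smooth or semialgebraic data, nondegeneracy holds almost surely once a random linear term is added to the objective~\cite{dil,sr}. This raises a quantitative question. Is the rate $\epsilon^{-2}$ caused by exceptional instances, so that a slightly perturbed problem is solved, and its active set found, much faster? The framework for this question is the smoothed analysis of Spielman and Teng~\cite{st}. An adversary chooses $f$, a random function $g$ is drawn, and the method works on $F=f+g$. In continuous optimization, Cortild and Cartis~\cite{cc} have recently obtained smoothed bounds that are logarithmic in $1/\epsilon$ for certain convex problems under Wishart perturbations.

The available lower bounds do not settle the question. The bound $\Omega(\epsilon^{-2})$ of Carmon, Duchi, Hinder and Sidford~\cite{cdhs} uses a dimension polynomial in $1/\epsilon$, so it does not exclude a complexity such as $n^k\log(1/\epsilon)$ for a large constant $k$. The bounds in fixed dimension~\cite{fix1,fix2,bm,hz,vav} concern unperturbed instances, as do the bounds of Peng, Tang and Jia~\cite{ptj} for exact function values. Moreover, in fixed dimension a random linear term really does reduce the cost to $O(\log(1/\epsilon))$ (Proposition~\ref{prop:low} below).

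We show that this gain disappears as soon as the dimension is polylogarithmic in $1/\epsilon$, for every sufficiently small perturbation. Write $\Lambda=\log(n/\epsilon)$ and normalize the Lipschitz constant and the initial gap. Our contributions are the following.

\begin{itemize}
\item The first is the smoothed complexity of~\eqref{prob}, up to logarithmic factors. Suppose that $\min\{n,1/\epsilon\}$ is at least a constant times $\Lambda^7$. We construct one random function $f$ that is hard for \emph{every} perturbation $g$ chosen independently of it, as long as $\|\nabla g(0)\|$ and the Lipschitz constant of $\nabla g$ are at most a small constant times $\Lambda^{-2}$. Even a randomized method that knows $g$ needs $\Omega(n\epsilon^{-2}\Lambda^{-11})$ function values (Theorem~\ref{th:main}). This matches the finite-difference bound $O(n\epsilon^{-2})$ in both $n$ and $\epsilon$. The perturbation may be linear, quadratic or neither, and it may be exponentially larger than $\epsilon$.

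\item The second concerns identification. Under any independent perturbation of size $1/n$, deciding whether some bound is active at a stationary point can take $\exp(\Omega(n^{1/7}))$ oracle calls, although the strict complementarity margin is at least $n^{-2/3}$ (Theorem~\ref{th:ident}). So, in the nonconvex setting of~\cite{bcll}, no method has an identification time that is polynomial in the dimension, the Lipschitz constant, the inverse margin and the inverse noise level.
\end{itemize}

Several ingredients are borrowed. Revealing random directions one at a time along a chain follows~\cite{cdhs,ws}, and counting a function value as one linear observation also appears in~\cite{ptj}. Encoding a long computation with few variables in use at a time is familiar from hardness proofs for local search~\cite{hy}. We also use random Fourier features~\cite{rr} and a leave-one-out argument of the kind used in statistics~\cite{ek}. The new step is to combine a recursive counter, in which every variable moves only at its own length scale, with random features whose law is translation invariant. A perturbation can then change where the counter runs, but cannot shorten the run.

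\subsection{Notations}
The feasible set is $X=[l,u]$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\log$ for the natural logarithm. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. As in~\cite{bcll}, criticality at $x\in X$ is measured by
\[
\chi(x)=\max\{-\nabla F(x)^\top d:\ x+d\in X,\ \|d\|\le1\},
\]
and $x$ is stationary if $\chi(x)=0$. If $Y_k$ is a chi-squared variable with $k$ degrees of freedom and $Z$ is standard normal, Chernoff's bound gives, for $t\ge0$,
\begin{equation}\label{tails}
\Prob(Z\ge t)\le e^{-t^2/2},\qquad \Prob(Y_k\ge t)\le2^{k/2}e^{-t/4},\qquad \Prob(Y_k\le k/2)\le e^{-k/11}.
\end{equation}

Section~\ref{sec2} defines the hard instances. Section~\ref{sec3} locates their stationary points and derives the complexity bounds. Section~\ref{sec4} treats identification, and Section~\ref{sec5} concludes.

\section{The hard instances}\label{sec2}
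The instances have two layers: a deterministic function $G$ of many variables, and a random map from $\R^n$ to those variables. The parameters $J,\rho,\tau,\mu,L$ will be fixed in Section~\ref{sec3}.

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. Let
\[
\alpha(t)=S(t-1),\qquad \beta(t)=S(t-2),\qquad \varphi(t)=S\Big(\frac{t-1/2}{4}\Big),\qquad c_0=\min_{3/4\le t\le4}\dot\varphi(t)\in(0,1),
\]
where a dot denotes the derivative.

Take a complete binary tree whose leaves have height $0$ and whose root has height $J\ge1$. Number its $N=2^{J+1}-1$ nodes in post-order: first the left subtree, then the right subtree, then the node. The root is node $N$. For a node $v$ of height $h_v$, let $v'$ and $v''$ be its left and right children, and set
\[
s_v=\rho\,2^{(h_v-J)/2},\qquad D_v=(h_v+1)s_v^2 .
\]
Let $s=\rho2^{-J/2}$ be the smallest of the scales $s_v$. For $z\in\R^N$, put $\eta_v=1$ and $Q_v=0$ at a leaf. At an internal node, put
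\[
\eta_v=\beta(z_{v''}),\qquad Q_v=R_{v'}+\big(1-\beta(z_{v'})\big)D_{v''}+\beta(z_{v'})R_{v''}.
\]
Here, for every node,
\begin{equation}\label{Rdef}
T_v=s_v^2\big(1-\varphi(z_v+\eta_v)\big),\qquad R_v=T_v+\big(1-\alpha(z_v)\big)Q_v .
\end{equation}
This defines $R_v$ by recursion on the height, and we set $G(z)=R_N$.

One can read $R_v$ as the work left in the subtree of $v$, and call $v$ \emph{finished} when $z_v\ge3$. The left child works first. Finishing it starts the right child, and finishing the right child pushes $z_v$ upward. Once $z_v\ge2$, the term $Q_v$ is switched off and the variables below $v$ may return to zero.

For the second layer, let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\R^{2n}$, and define
\begin{equation}\label{adef}
a_v(x)=\frac{\tau}{\sqrt n}\sum_{i=1}^n\Big(\xi_{v,i}\cos\frac{x_i}{\tau s_v}+\xi_{v,n+i}\sin\frac{x_i}{\tau s_v}\Big)=\xi_v^\top\Phi_v(x).
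\end{equation}
Note that $\|\Phi_v(x)\|=\tau$. At every fixed $x\in\R^n$,
\begin{equation}\label{laws}
a_v(x)\sim\mathcal N(0,\tau^2),\qquad s_v\sqrt n\,\nabla a_v(x)\sim\mathcal N(0,I_n).
\end{equation}
With $a=(a_1,\dots,a_N)$, the hard instance is
\begin{equation}\label{fdef}
f(x)=\frac1L\Big(\frac\mu2\|x\|^2+G(a(x))\Big).
\end{equation}

\section{Stationary points and smoothed complexity}\label{sec3}

\subsection{Assumptions and preliminary results}
The following assumption is in force until Corollary~\ref{cor:gauss}. The absolute constant $C_1$ is taken large enough for the estimates below.

\begin{assumption}\label{ass}
We have $l_i\le-1$ and $u_i\ge1$ for all $i$. Moreover, $0<\epsilon\le1/3$ and $\min\{n,1/\epsilon\}\ge C_1\Lambda^7$, where $\Lambda=\log(n/\epsilon)$.
\end{assumption}

In particular, $\Lambda\ge\log C_1$ is large. The unconstrained case is included.

\begin{definition}
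For $\sigma>0$, the class $\cF(\sigma)$ of objectives consists of the $C^\infty$ functions $f\colon\R^n\to\R$ with a $1$-Lipschitz gradient, $f(0)\le1$, and $f(x)\ge\sigma\|x\|^2$ for all $x$. The class $\cG(\sigma)$ of perturbations consists of the $C^1$ functions $g\colon\R^n\to\R$ with a $\sigma$-Lipschitz gradient and $\|\nabla g(0)\|\le\sigma$.
\end{definition}

The growth condition serves to bound the initial gap. Indeed, if $\sigma\le1$, $f\in\cF(\sigma)$ and $g\in\cG(\sigma)$, then $F=f+g$ has a $2$-Lipschitz gradient and
\begin{equation}\label{gap}
F(0)-F(x)\le1+\sigma\|x\|-\tfrac\sigma2\|x\|^2\le\tfrac32\qquad\text{for all }x.
\end{equation}

\begin{definition}
A \emph{method} is a measurable, possibly randomized rule that chooses query points in $\R^n$ on the basis of the previous answers and then returns an output. At a query $x$, the \emph{value oracle} returns $f(x)$, and the \emph{derivative oracle} returns $f(x)$ and all derivatives of $f$ at $x$. In the lower bounds, the method also knows $g$ and the law of $f$.
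\end{definition}

We first establish three properties of $G$. Define weights in $[0,1]$ by
\[
\omega_N=1,\qquad \omega_{v'}=\omega_v\big(1-\alpha(z_v)\big),\qquad \omega_{v''}=\omega_{v'}\beta(z_{v'}).
\]
Thus $\omega_v$ is the coefficient with which $R_v$ enters $G$. The variable $z_v$ occurs explicitly only in the formulas of $v$ and of its parent, so the chain rule gives
\begin{equation}\label{partial}
-\partial_vG=\omega_vs_v^2\dot\varphi(z_v+\eta_v)+\omega_v\dot\alpha(z_v)Q_v+E_v .
\end{equation}
Here $E_N=0$ and, for the children of a node $p$,
\[
E_{p'}=\omega_{p'}\dot\beta(z_{p'})(D_{p''}-R_{p''}),\qquad E_{p''}=\omega_ps_p^2\dot\varphi(z_p+\eta_p)\dot\beta(z_{p''}).
\]

\begin{lemma}\label{lem:G}
There is an absolute constant $C_0\ge1$ such that, at every $z\in\R^N$,
\begin{itemize}
\item[(i)] $0\le G\le D_N$, and $\omega_vs_v^2\dot\varphi(z_v+\eta_v)\le-\partial_vG\le C_0(J+1)s_v^2$ for all $v$;
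\item[(ii)] at each height, at most three of the derivatives $\partial_vG$ are nonzero;
\item[(iii)] $|\delta^\top\nabla^2G\,\delta|\le C_0(J+1)^2$ whenever $|\delta_v|\le1/s_v$ for all $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $D_{v'}+D_{v''}=h_vs_v^2$, induction on the height gives $0\le Q_v\le h_vs_v^2$ and $0\le R_v\le D_v$. Hence each term in~\eqref{partial} is nonnegative and $O((J+1)s_v^2)$. This proves (i).

By continuity, it suffices to prove (ii) and (iii) when no coordinate of $z$ equals $2$. Let $v$ be an internal node. If $z_{v'}<2$, then near $z$ we have $\beta(z_{v'})=0$ and
\[
R_v=T_v+(1-\alpha(z_v))(D_{v''}+R_{v'}).
\]
If $z_{v'}>2$, then near $z$ we have $\alpha(z_{v'})=1$, so $R_{v'}=T_{v'}$ and
\[
R_v=T_v+(1-\alpha(z_v))\big(T_{v'}+(1-\beta(z_{v'}))D_{v''}+\beta(z_{v'})R_{v''}\big).
\]
In both cases $R_v=A+BR_w$ near $z$, for a single child $w$ and with $0\le B\le1$. The functions $A$ and $B$ involve only $v$, its two children and the right child of $v'$. Passing repeatedly from $v$ to $w$ gives one path from the root to a leaf. At height $h$, the only variables on which $G$ locally depends are the two children of the path node of height $h+1$ and one grandchild of the path node of height $h+2$. This proves (ii).

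Let $\partial$ denote differentiation along $\delta$. The coordinates of $\delta$ involved in $A$ and $B$ are at most $2/s_v$ in absolute value. So, for $j=1,2$, we have $|\partial^jB|=O(s_v^{-j})$ and $|\partial^jA|=O((J+1)s_v^{2-j})$. As $R_w\le(J+1)s_v^2$, it follows that
\[
|\partial R_v|\le O((J+1)s_v)+|\partial R_w|,\qquad
|\partial^2R_v|\le O(J+1)+O(s_v^{-1})|\partial R_w|+|\partial^2R_w| .
\]
At a leaf the same bounds hold without the terms in $w$. The scales decrease geometrically along the path, so the first inequality gives $|\partial R_v|=O((J+1)s_v)$. The second then gives $|\partial^2R_N|=O((J+1)^2)$.
\end{proof}

The next lemma says that the variables are revealed in order.

\begin{lemma}\label{lem:chain}
For $1\le t\le N$, let $G_t(z)=G(z_1,\dots,z_t,0,\dots,0)$. Then $G=G_t$ on the open set $U_t=\{z:\ z_v<1/2\text{ for all }v\ge t\}$.
\end{lemma}

\begin{proof}
The set $U_t$ is convex and is preserved by setting the coordinates after $t$ to zero. So it suffices to show that $\partial_vG=0$ on $U_t$ for $v>t$. As $z_v<1/2$, we have $\dot\alpha(z_v)=\dot\beta(z_v)=0$, and only the first term of~\eqref{partial} remains. Also $z_{v-1}<1/2$, so $\beta(z_{v-1})=0$.

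If $v$ is internal, then $v''=v-1$. Thus $\eta_v=0$ and $\dot\varphi(z_v+\eta_v)=0$. If $v$ is a leaf, it is the first leaf in the right subtree of a node $p$ with $p'=v-1$. Thus $\omega_{p''}=0$, and so $\omega_v=0$.
\end{proof}

From now on, $\mu=c_0/16$. The third lemma gives a condition under which the root is finished.

\begin{lemma}\label{lem:root}
Let $z,\lambda\in\R^N$ satisfy $\lambda\ge-\nabla G(z)$ componentwise and
\begin{equation}\label{balance}
z_v\ge\frac{\lambda_v}{4\mu s_v^2}-\frac14\qquad\text{for all }v.
\end{equation}
Then $z_N\ge3$.
\end{lemma}

\begin{proof}
We show by induction on the height that $\omega_v=1$ implies $z_v\ge3$. Suppose that $\omega_v=1$ and $z_v<3$. It suffices to prove that $z_v+\eta_v\in[3/4,4]$. Indeed, Lemma~\ref{lem:G}(i) then gives $\lambda_v\ge c_0s_v^2$, and~\eqref{balance} gives $z_v\ge15/4$, a contradiction.

The inclusion is clear if $z_v\ge1$, so let $z_v<1$. By~\eqref{balance} we have $z_v\ge-1/4$, and it remains to see that $\eta_v=1$. This holds at a leaf. At an internal node, $\alpha(z_v)=0$, so $\omega_{v'}=1$ and $z_{v'}\ge3$ by induction. Then $\omega_{v''}=1$, so $z_{v''}\ge3$ and $\eta_v=1$.
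\end{proof}

We now fix the remaining parameters:
\begin{gather*}
K=4C_0\Lambda,\qquad L=40C_0\Lambda^2,\qquad \sigma=\frac{\mu}{100L},\\
\rho=\frac{\mu}{200K},\qquad \kappa=\frac{\mu}{900K\Lambda},\qquad \tau=\frac{4\sqrt\Lambda}{\kappa\sqrt n}.
\end{gather*}
Let $J$ be the largest integer such that
\begin{equation}\label{Jdef}
s=\rho2^{-J/2}\ge200L\epsilon/\mu .
\end{equation}
Under Assumption~\ref{ass} we have $J\ge1$ and
\begin{equation}\label{sizes}
\begin{gathered}
2^J=\Theta(\epsilon^{-2}\Lambda^{-6}),\qquad N\le\epsilon^{-2},\qquad J+1\le3\Lambda,\qquad \sigma=\Theta(\Lambda^{-2}),\\
\tau^{-2}=\Theta(n\Lambda^{-5}),\qquad 10^4\Lambda^2\le\tau^{-2}\le n .
\end{gathered}
\end{equation}
Let $\cA$ be the set of vectors $\lambda\in\R^N$ that satisfy $0\le\lambda_v\le Ks_v^2$ and have at most three nonzero entries at each height. Such a vector has at most $9\Lambda$ nonzero entries. By Lemma~\ref{lem:G}, $-\nabla G(z)\in\cA$ for all $z$.

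Let $\cE_v$ be the event that $\|\xi_v\|^2\le4n$ and that $\xi_{v,i}^2+\xi_{v,n+i}^2\le16\Lambda$ for all $i$. Put $\cE=\bigcap_v\cE_v$.

\begin{lemma}\label{lem:class}
We have $\Prob(\cE)\ge1/2$. On $\cE_v$, for all $x$,
\begin{equation}\label{abounds}
\|\nabla a_v(x)\|\le2/s_v,\qquad \|\nabla^2a_v(x)\|\le\kappa/s_v^2 .
\end{equation}
On $\cE$, for all $x$ and all $\lambda\in\cA$,
\begin{equation}\label{sums}
\sum_v\lambda_v\|\nabla a_v(x)\|\le\frac\mu8,\qquad \sum_v\lambda_v\|\nabla^2a_v(x)\|\le\frac\mu{100}.
\end{equation}
Moreover, on $\cE$ we have $\|\nabla^2f\|\le19/20$ and $f\in\cF(\sigma)$.
\end{lemma}

\begin{proof}
By~\eqref{tails} and the identity $\Prob(Y_2>t)=e^{-t/2}$, the complement of $\cE$ has probability at most $N(e^{-0.3n}+ne^{-8\Lambda})\le1/2$. The bounds~\eqref{abounds} follow by differentiating~\eqref{adef}, since $\nabla^2a_v$ is diagonal. The sums in~\eqref{sums} are then at most $6K\rho/(1-2^{-1/2})\le\mu/8$ and $9\Lambda K\kappa=\mu/100$.

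For a unit vector $d$, apply Lemma~\ref{lem:G}(iii) to $\delta_v=\frac12\nabla a_v(x)^\top d$. Together with~\eqref{sums}, this gives
\[
L|d^\top\nabla^2f(x)d|\le\mu+4C_0(3\Lambda)^2+\mu/100\le38C_0\Lambda^2 .
\]
Finally, $f(0)\le3\Lambda\rho^2/L\le1/2$ and $f(x)\ge\mu\|x\|^2/(2L)\ge\sigma\|x\|^2$.
\end{proof}

\subsection{Stationary points of the perturbed instances}
The gradient of $F=f+g$ at $x$ equals
\begin{equation}\label{Vdef}
V(x,\lambda)=\nabla g(x)+\frac1L\Big(\mu x-\sum_v\lambda_v\nabla a_v(x)\Big)
\end{equation}
with $\lambda=-\nabla G(a(x))$. The next result is the core of the analysis. It shows that, wherever $V$ is small, each feature responds to its own coefficient $\lambda_v$ as~\eqref{balance} requires. This holds even though $g$ and the other coefficients may displace $x$ by many wavelengths of that feature.

\begin{proposition}\label{prop:loo}
For each $g\in\cG(\sigma)$ there is an event $\cB_g$, with $\Prob(\cB_g)\le e^{-5\Lambda}$, such that the following holds on $\cE\setminus\cB_g$. For all $x\in\R^n$ and $\lambda\in\cA$ with $L\|V(x,\lambda)\|\le\mu s/100$, the vectors $z=a(x)$ and $\lambda$ satisfy~\eqref{balance}.
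\end{proposition}

\begin{proof}
Let $\hat\cA$ consist of the elements of $\cA$ whose entries are integer multiples of $\gamma=\mu s^2/(1800\Lambda)$. A nonzero entry has at most $N\le e^{2\Lambda}$ possible positions and at most $K\rho^2/\gamma=O(\Lambda^22^J)\le e^{3\Lambda}$ possible values. Hence $|\hat\cA|\le(1+e^{5\Lambda})^{9\Lambda}\le e^{46\Lambda^2}$.

For a node $v$ and $\hat\lambda\in\hat\cA$, consider the function that leaves out $a_v$:
\[
H(x)=\frac\mu2\|x\|^2+Lg(x)-\sum_{w\ne v}\hat\lambda_wa_w(x).
\]
On $\bigcap_{w\ne v}\cE_w$, the map $x\mapsto\nabla H(x)-\mu x$ is $(\mu/50)$-Lipschitz. This follows from $L\sigma=\mu/100$ and from~\eqref{abounds}, as in~\eqref{sums}. So $H$ is strongly convex and has a unique minimizer $y=y(v,\hat\lambda)$ over $\R^n$. Outside that event, put $y=0$. In either case $y$ is independent of $\xi_v$.

Let $\cB_g$ be the event that, for some pair $(v,\hat\lambda)$, one of the inequalities
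\begin{equation}\label{good}
a_v(y)\ge-\tfrac18,\qquad s_v^2\|\nabla a_v(y)\|^2\ge\tfrac12
\end{equation}
fails. By~\eqref{tails}, \eqref{laws} and~\eqref{sizes},
\[
\Prob(\cB_g)\le Ne^{46\Lambda^2}\big(e^{-1/(128\tau^2)}+e^{-n/11}\big)\le e^{-5\Lambda}.
\]

Now work on $\cE\setminus\cB_g$, take $x$ and $\lambda$ as in the statement, and fix $v$. Round the entries of $\lambda$ down to obtain $\hat\lambda\in\hat\cA$, and let $H$ and $y$ be as above. By~\eqref{abounds}, the rounding changes $\sum_{w\ne v}\lambda_w\nabla a_w(x)$ by at most $9\Lambda\gamma\cdot2/s=\mu s/100$. Therefore
\[
\|\nabla H(x)-\lambda_v\nabla a_v(x)\|\le\frac{\mu s_v}{50},\qquad \|\nabla H(x)-\mu(x-y)\|\le\frac\mu{50}\|x-y\|,
\]
where the second inequality uses $\nabla H(y)=0$. Define
\[
m=\frac{\lambda_v}{\mu s_v^2},\qquad d=\frac{x-y}{s_v},\qquad q(t)=s_v\nabla a_v\big(y+t(x-y)\big),\quad 0\le t\le1.
\]
The two inequalities give
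\[
d=m\,q(1)+r,\qquad \|r\|\le(1+\|d\|)/50 .
\]
Since $\|q(t)\|\le2$, we get $\|d\|\le3m+1$, and then $\|r\|\le(3m+2)/50$.

We have $m\le K/\mu$, so both $\kappa m$ and $\kappa$ are at most $1/900$. By~\eqref{abounds}, $\|q(t)-q(0)\|\le\kappa\|d\|\le1/200$. With~\eqref{good}, this gives
\[
q(t)^\top q(1)\ge\|q(0)\|^2-\tfrac4{200}\ge0.48\qquad\text{for }0\le t\le1.
\]
It follows that
\[
a_v(x)=a_v(y)+\int_0^1q(t)^\top d\,dt\ge-\frac18+0.48\,m-\frac{2(3m+2)}{50}\ge\frac m4-\frac14,
\]
which is~\eqref{balance}.
\end{proof}

We can now locate all approximately stationary points. The extra freedom in $\lambda$ will be used in Section~\ref{sec4}.

\begin{theorem}\label{th:loc}
Let $g\in\cG(\sigma)$. On $\cE\setminus\cB_g$, suppose that $x\in X$ and $\lambda\in\cA$ satisfy $\lambda\ge-\nabla G(a(x))$ and
\begin{equation}\label{crit}
-V(x,\lambda)^\top d\le\epsilon\qquad\text{whenever }x+d\in X,\ \|d\|\le1 .
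\end{equation}
Then $\|x\|<1/2$ and $a_N(x)\ge3$. In particular, these conclusions hold at every $x\in X$ with $\chi(x)\le\epsilon$.
\end{theorem}

\begin{proof}
Suppose that $\|x\|\ge1/2$. The direction $d=-x/(2\|x\|)$ is feasible, since $0\in X$. By~\eqref{sums} and the bound $L\|\nabla g(x)\|\le\mu(1+\|x\|)/100$,
\[
-LV(x,\lambda)^\top d\ge\frac\mu2\Big(\|x\|-\frac{1+\|x\|}{100}-\frac18\Big)\ge\frac\mu6 .
\]
This contradicts~\eqref{crit}, because $L\epsilon\le\mu s/200$ by~\eqref{Jdef}. So $\|x\|<1/2$, and every $d$ with $\|d\|\le1/2$ is feasible. Hence $L\|V(x,\lambda)\|\le2L\epsilon\le\mu s/100$. Proposition~\ref{prop:loo} and Lemma~\ref{lem:root} give $a_N(x)\ge3$.
\end{proof}

\subsection{Smoothed complexity}
It remains to show that the root cannot be finished quickly. Each node costs one call to the derivative oracle, or $k=\lfloor1/(16\tau^2)\rfloor=\Theta(n\Lambda^{-5})$ calls to the value oracle.

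\begin{proposition}\label{prop:hide}
Suppose that a method makes at most $Nk$ queries to the value oracle, or at most $N$ queries to the derivative oracle, for the function~\eqref{fdef}. With probability at least $1-e^{-5\Lambda}$, every query $x$ satisfies $a_N(x)<1/2$.
\end{proposition}

\begin{proof}
Condition on the internal randomness of the method. Split its queries into $N$ consecutive blocks, of length $k$ for the value oracle and of length $1$ for the derivative oracle. Consider an auxiliary run in which the queries of block $t$ are answered with $G_t$ in place of $G$. These answers depend only on $\xi_1,\dots,\xi_t$.

Let $x$ be a query of block $t$ in the auxiliary run. It is independent of $\xi_v$ for $v>t$, so $\Prob(a_v(x)\ge1/2)\le e^{-1/(8\tau^2)}$ by~\eqref{laws}. For the derivative oracle this also holds for $v=t$.

For the value oracle, condition on $\xi_1,\dots,\xi_{t-1}$. The queries $x^1,\dots,x^k$ of block $t$ then depend on $\xi_t$ only through the earlier values $\xi_t^\top\Phi_t(x^j)$ in that block. Apply the Gram--Schmidt process to the vectors $\Phi_t(x^j)$, inserting a new orthogonal unit vector by a fixed rule whenever one of them lies in the span already obtained. This is possible since $k\le2n$. We obtain orthonormal vectors $o_1,\dots,o_k$, where $o_j$ is determined by the numbers $\xi_t^\top o_i$ with $i<j$. Given these numbers, $\xi_t^\top o_j$ is standard normal. Hence $Y=\sum_j(\xi_t^\top o_j)^2$ is chi-squared with $k$ degrees of freedom, and $|a_t(x^j)|\le\tau\sqrt Y$ for all $j$. By~\eqref{tails},
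\[
\Prob\big(\max_ja_t(x^j)\ge1/2\big)\le2^{k/2}e^{-1/(16\tau^2)}\le e^{-1/(32\tau^2)}.
\]

The union of all these events has probability at most
\[
N^2ke^{-1/(8\tau^2)}+Ne^{-1/(32\tau^2)}\le e^{-5\Lambda},
\]
by~\eqref{sizes}. Outside it, $a(x)\in U_t$ for every $t$ and every query $x$ of block $t$. By Lemma~\ref{lem:chain}, $G\circ a$ and $G_t\circ a$ then agree in a neighborhood of $x$. By induction on the queries, the auxiliary run is the true run.\end{proof}

Our main result follows.

\begin{theorem}\label{th:main}
There are absolute constants $c_1,C_1>0$ such that the following holds under Assumption~\ref{ass}, with $\sigma=c_1\Lambda^{-2}$. There is a probability distribution on $\cF(\sigma)$ such that, for every $g\in\cG(\sigma)$ and every method making
\[
\text{at most }\ c_1\frac{n}{\epsilon^{2}\Lambda^{11}}\ \text{ value queries,}\qquad\text{or at most }\ \frac{c_1}{\epsilon^{2}\Lambda^{6}}\ \text{ derivative queries,}
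\]
the probability that the output is a point $x\in X$ with $\chi(x)\le\epsilon$ for $F=f+g$ is at most $\epsilon$.

Consequently, for every such method and every random perturbation $g$ with values in $\cG(\sigma)$, there is a fixed $f\in\cF(\sigma)$ for which the method succeeds on $f+g$ with probability at most $\epsilon$.
\end{theorem}

\begin{proof}
Decreasing $\sigma$ enlarges $\cF(\sigma)$ and shrinks $\cG(\sigma)$, so we may use the value of $\sigma$ fixed above. Take the law of~\eqref{fdef} conditioned on $\cE$. By Lemma~\ref{lem:class}, it is supported on $\cF(\sigma)$.

Count the output as a last query. By~\eqref{sizes}, for small $c_1$ the number of queries is within the limits of Proposition~\ref{prop:hide}. On $\cE\setminus\cB_g$, a successful output has $a_N(x)\ge3$ by Theorem~\ref{th:loc}. So the conditional probability of success is at most $2e^{-5\Lambda}/\Prob(\cE)\le\epsilon$. The last assertion follows by averaging over $g$ and applying Fubini's theorem.
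\end{proof}

\begin{corollary}\label{cor:gauss}
Fix $\delta>0$ and $p\ge1$. Consider the problems of minimizing $f(x)+b^\top x$ over $[-1,1]^n$, where $f\ge0$ has a $1$-Lipschitz gradient, $f(0)\le1$, and $b\sim\mathcal N(0,\varsigma^2I_n)$ with $0<\varsigma\le1$. No method reaches $\chi(x)\le\epsilon$ with probability at least $1/2$ on all these problems within $p\,(n/\varsigma)^p\epsilon^{-2+\delta}$ queries, even with the derivative oracle.
\end{corollary}

\begin{proof}
Let $\epsilon\to0$ and take $n=\lceil C_1(2\log(1/\epsilon))^7\rceil$, so that Assumption~\ref{ass} eventually holds. Take $\varsigma=\sigma/(2\sqrt n)$. By Markov's inequality, the function $g(x)=b^\top x$ lies in $\cG(\sigma)$ with probability at least $3/4$. As $n/\varsigma$ is polylogarithmic in $1/\epsilon$, the given budget is eventually below $c_1\epsilon^{-2}\Lambda^{-6}$. By Theorem~\ref{th:main}, for some $f$ the success probability is at most $1/4+\epsilon$.
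\end{proof}

We close the section by showing that Theorem~\ref{th:main} is nearly sharp. The matching upper bound is the standard finite-difference argument; see, e.g.,~\cite{grap} for the unconstrained case.

\begin{proposition}\label{prop:up}
Let $l_i\le-1$ and $u_i\ge1$ for all $i$, and let $\epsilon,\sigma\in(0,1]$. For $f\in\cF(\sigma)$ and $g\in\cG(\sigma)$, a deterministic method finds $x\in X$ with $\chi(x)\le\epsilon$ using at most $(n+1)(24\epsilon^{-2}+1)$ values of $F$ at feasible points.
\end{proposition}

\begin{proof}
Start at $x=0$. At each iterate, $n+1$ values and sufficiently short one-sided differences give a vector $\tilde g$ with $\|\tilde g-\nabla F(x)\|\le\epsilon/4$. Let $d$ maximize $-\tilde g^\top d$ subject to $x+d\in X$ and $\|d\|\le1$. If the maximum is at most $3\epsilon/4$, then $\chi(x)\le\epsilon$ and we stop. Otherwise $-\nabla F(x)^\top d\ge\epsilon/2$, and moving to $x+\epsilon d/4$ decreases $F$ by at least $\epsilon^2/8-\epsilon^2/16$. By~\eqref{gap}, this happens at most $24\epsilon^{-2}$ times.
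\end{proof}

Some lower bound on the dimension is necessary. This follows from a volume argument in the spirit of quantitative Sard theorems~\cite{yom}.

\begin{proposition}\label{prop:low}
Let $X=[-1,1]^n$, $\epsilon,\sigma\in(0,1]$ and $f\in\cF(\sigma)$. Let $F(x)=f(x)+b^\top x$, with $b$ uniform in the ball of radius $\sigma$ centered at the origin. A deterministic method finds $x\in X$ with $\chi(x)\le\epsilon$ using, in expectation, at most
\[
(n+1)(60n/\sigma)^n\lceil\log_2(30n/\epsilon)\rceil
\]
values of $F$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the projection onto $X$, and let $\Psi(y)=\nabla F(\Pi y)+y-\Pi y$. This map is $2$-Lipschitz. Also $\chi(\Pi y)\le\|\Psi(y)\|$, because $(y-\Pi y)^\top d\le0$ for every feasible direction $d$ at $\Pi y$. If $x^*$ minimizes $F$ on $X$, then $y^*=x^*-\nabla F(x^*)$ is a zero of $\Psi$. Since $f\ge0$, we have $\|\nabla f(0)\|^2\le2f(0)\le2$, and so $y^*\in[-5\sqrt n,5\sqrt n]^n$.

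Start from this cube. At stage $j\ge1$, split each retained cube into $2^n$ cubes of side $h=10\sqrt n\,2^{-j}$. Estimate $\Psi$ at each center with error at most $h$, using $n+1$ values, and retain the cube if the estimate has norm at most $2\sqrt n\,h$. A cube containing $y^*$ is always retained.

The center $y$ of a retained cube satisfies $\|\Psi(y)\|\le3\sqrt n\,h$. For a given cube, this confines $b$ to a fixed ball, an event of probability at most $(3\sqrt n\,h/\sigma)^n$. There are $(10\sqrt n/h)^n$ possible cubes, so at most $(30n/\sigma)^n$ are retained in expectation. At stage $\lceil\log_2(30n/\epsilon)\rceil$, return the projection of any retained center.
\end{proof}

\begin{remark}
For $\sigma=\Theta(\Lambda^{-2})$, the bound in Proposition~\ref{prop:low} is $\epsilon^{-o(1)}$ whenever $n=o(\Lambda/\log\Lambda)$. So the transition to the rate $\epsilon^{-2}$ takes place at a dimension polylogarithmic in $1/\epsilon$. The size of the perturbation in Theorem~\ref{th:main} is also optimal up to a logarithmic factor: the perturbation $g(x)=\|x\|^2$, which lies in $\cG(2)$, makes every $f+g$ strongly convex.
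\end{remark}

\section{Active-set identification}\label{sec4}
The \emph{active set} of a point is the set of indices at which it lies on a bound. We add one variable to~\eqref{fdef} and let its upper bound be active or not according to a hidden bit, which can be read only near points where the root is almost finished.

\begin{theorem}\label{th:ident}
There is an absolute constant $c_2>0$ such that the following holds for all large $n$, with $M=\exp(c_2n^{1/7})$ and $X=[-1,1]^{n+1}$. There is a random $C^\infty$ function $\tilde f$, with $\tilde f(0)\le1$, that is nonnegative and has a $1$-Lipschitz gradient on $X$, and has the following properties for every perturbation $g\in\cG(1/n)$ on $\R^{n+1}$.
\begin{itemize}
\item[(i)] With probability at least $1-1/M$, all stationary points of $F=\tilde f+g$ on $X$ have the same active set. This set is either empty or $\{n+1\}$. In the second case, $|\partial_{n+1}F|\ge n^{-2/3}$ at every stationary point.
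\item[(ii)] A method making at most $M$ queries to the derivative oracle outputs the active set of some stationary point with probability at most $1/2+1/M$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\epsilon=1/M$, with $c_2$ so small that Assumption~\ref{ass} holds in dimension $n$ for all large $n$. Then $\Lambda=\Theta(n^{1/7})$, and~\eqref{sizes} gives $N\ge M$ and $\sigma\ge2/n$ for large $n$. Let $\zeta$ be uniform in $\{0,1\}$ and independent of $\xi_1,\dots,\xi_N$. For $x\in\R^n$ and $w\in\R$, define
\[
\tilde f(x,w)=f(x)+\frac{\rho^2}{L}\Big(2+\frac{w^2}{4}-\zeta\,\beta(a_N(x))\,(1+w)\Big),
\]
and condition on $\cE$. Since $s_N=\rho$, the bounds~\eqref{abounds} show that the Hessian of the added term has norm $O(1/L)$ on $X$. That term is nonnegative on $X$ and is at most $1/2$ at the origin. The stated properties of $\tilde f$ follow from Lemma~\ref{lem:class} and its proof.

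To prove (i), choose at most $2/\epsilon$ points $\hat w\in[-1,1]$ such that every $w\in[-1,1]$ is within $\epsilon$ of one of them. Each function $g(\cdot,\hat w)$ lies in $\cG(2/n)\subseteq\cG(\sigma)$. Let $\cB$ be the union of the events $\cB_{g(\cdot,\hat w)}$. Then $\Prob(\cB\mid\cE)\le4e^{-5\Lambda}/\epsilon\le\epsilon/2$.

Work on $\cE\setminus\cB$. Let $(x,w)$ be stationary, and choose $\hat w$ within $\epsilon$ of $w$. Let $\lambda$ be obtained from $-\nabla G(a(x))$ by adding
\[
\rho^2\zeta\,\dot\beta(a_N(x))(1+w)\in[0,\,C_0\Lambda s_N^2]
\]
to the entry $N$. Then $\lambda\ge-\nabla G(a(x))$, and $\lambda\in\cA$ because $C_0(J+1)+C_0\Lambda\le K$. The gradient $\nabla_xF(x,w)$ differs by at most $\epsilon/n$ from the vector~\eqref{Vdef} formed with $g(\cdot,\hat w)$. So~\eqref{crit} holds on $[-1,1]^n$, and Theorem~\ref{th:loc} gives $\|x\|<1/2$ and $\beta(a_N(x))=1$. Thus no bound on $x$ is active, and
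\[
\Big|\partial_wF(x,w)-\frac{\rho^2}{L}\Big(\frac w2-\zeta\Big)\Big|=|\partial_wg(x,w)|\le\frac3n .
\]
Here $\rho^2/L=\Theta(n^{-4/7})$. If $\zeta=1$, then $\partial_wF(x,w)\le-n^{-2/3}$ for large $n$, and stationarity forces $w=1$. If $\zeta=0$, the derivative is positive when $w=1$ and negative when $w=-1$, so stationarity forces $|w|<1$. This proves (i) and shows that the active set determines $\zeta$.

To prove (ii), consider the run with $\zeta=0$. Its answers can be computed from those of the derivative oracle for $f$. By Proposition~\ref{prop:hide}, except with conditional probability $2e^{-5\Lambda}\le\epsilon/2$, all its queries satisfy $a_N(x)<1/2$. The term containing $\zeta$ vanishes near such queries. So the run with $\zeta=1$ is identical and has the same output. Outside $\cB$, that output is correct for at most one value of $\zeta$. The success probability is therefore at most $1/2+\epsilon$.
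\end{proof}

As in Theorem~\ref{th:main}, averaging shows that, for any method and any random $g$ with values in $\cG(1/n)$, one fixed objective satisfies the bound in (ii).

\section{Conclusions}\label{sec5}
For objectives with a Lipschitz continuous gradient, the rate $\epsilon^{-2}$ survives every sufficiently small perturbation that is independent of the objective. Once $n$ and $1/\epsilon$ are both at least a constant times $\log^7(n/\epsilon)$, the smoothed evaluation complexity is $n\epsilon^{-2}$ up to logarithmic factors. Hence the exponent of $\epsilon$ in the bounds of~\cite{bcll} cannot be lowered by passing to randomly perturbed problems. Under the same smoothness, strict complementarity with an inverse polynomial margin does not give identification in polynomially many evaluations, with or without a perturbation.

We have not tried to optimize the powers of $\Lambda$, and a gap remains between the dimensions $\Lambda/\log\Lambda$ and $\Lambda^7$. The Hessians of our instances are bounded but vary rapidly, so the results do not apply to classes with a moderate Lipschitz constant for the Hessian.

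\begin{thebibliography}{99}
\bibitem{fix1} Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.44190.
\bibitem{fix2} Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint, arXiv:2612.46252.
\bibitem{bcll} A. Brilli, A. Cristofari, G. Liuzzi, S. Lucidi. Complexity results and active-set identification of a derivative-free method for bound-constrained problems. arXiv:2402.10801, 2024.
\bibitem{bm} S. Bubeck, D. Mikulincer. How to trap a gradient flow. \emph{Conference on Learning Theory}, 2020.
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{cc} D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
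\bibitem{cris} A. Cristofari. Active-set identification with complexity guarantees of an almost cyclic 2-coordinate descent method with Armijo line search. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{dil} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{ek} N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 2013.
\bibitem{grap} G. N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. \emph{Comput. Optim. Appl.} 85, 2023.
\bibitem{grvz} S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang. Direct search based on probabilistic feasible descent for bound and linearly constrained problems. \emph{Comput. Optim. Appl.} 72, 2019.
\bibitem{hz} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{Conference on Learning Theory}, 2023.
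\bibitem{hr} M. Hough, L. Roberts. Model-based derivative-free methods for convex-constrained optimization. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{hy} P. Hub\'a\v cek, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. \emph{SIAM J. Comput.} 49, 2020.
\bibitem{nsh} J. Nutini, M. Schmidt, W. Hare. ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? \emph{Optim. Lett.} 13, 2019.
\bibitem{ptj} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{rr} A. Rahimi, B. Recht. Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20, 2007.
\bibitem{st} D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
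\bibitem{sr} J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.} 4, 1979.
\bibitem{vav} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3, 1993.
\bibitem{ws} B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem{yom} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}

\end{document}
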